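# Polynomial Branches Rule Out Constant-Overhead Subdifferentiation in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract:** Park gave a randomized algorithm that computes a Clarke subgradient of a program with linear branches at a cost comparable to that of running the program, and asked for an extension to nonlinear branches. We show that no algorithm extends this guarantee to polynomial branches. Our model is the randomized algebraic computation tree, which knows the whole code and receives its real constants as input. We construct univariate programs of cost $O(N)$, with two polynomial tests and one piece that uses division, for which one subgradient costs $\Theta(N\log N)$. For division-free programs that meet all of Park's assumptions except linearity, we obtain an overhead of $\Omega(\log N/\log\log N)$. The bounds are unconditional and apply to algorithms with success probability $3/5$. They follow from a new lower bound for testing a power sum when all the lower power sums are given.

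**Keywords:** automatic differentiation; Clarke subdifferential; randomized lower bound; algebraic complexity

**MSC:** 68Q17; 68Q25; 49J52

## 1. Introduction

The gradient of a rational function costs at most a constant multiple of its value [1]. For programs with branches, one would like the same guarantee for an element of the Clarke subdifferential. Kakade and Lee [2] proved it for polynomial programs whose tests satisfy a constraint qualification. Park [3] proved it for programs built from continuous primitives with analytic pieces and linear tests, and named nonlinear tests as an open direction.

Both algorithms choose a random direction and break ties between branches using first derivatives along that direction. This rule can fail when a test vanishes to higher order. However, a different algorithm could inspect the code of the test, simplify it, use higher derivatives, or run the program at other points. It could also exploit continuity to avoid deciding the test at all.

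In this work, we show that no such algorithm has constant overhead. We allow arbitrary randomization, arithmetic operations, and comparisons. The real constants of the program are the input of the algorithm, and their precision is not bounded in advance. We prove the following results.

- There are programs of cost $O(N)$ with one variable, two polynomial tests, and three pieces, one of them rational, for which a subgradient costs $\Theta(N\log N)$ (Theorem 1).
- There are division-free programs of branch depth $D$ and cost $\Theta(DN)$, satisfying every assumption of [3] except linearity, for which a subgradient costs $\Omega(N\min\{2^D,\log N\})$ (Theorem 2). The bound of [3] would give $O(DN)$ on these programs.
- The latter lower bound is tight when $2^D\le\log N$ (Theorem 3).

No part of these programs is an oracle, so the difficulty is computational. Our main technical result concerns the power sums of $N$ numbers (Theorem 4). Suppose that the first $r-1$ power sums are given, where $r\approx N/4$. The $r$-th is then a limit of expressions of cost $O(N)$. We prove that every exact test for its value nevertheless costs $\Omega(N\log N)$.

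### Related Works

**Automatic subdifferentiation:** Lexicographic differentiation [4,5] finds a subgradient from $n$ directional derivatives, where $n$ is the input dimension, provided that the directional derivatives of the primitives are supplied. Branch enumeration [6] produces a superset of the limiting gradients. Bolte et al. [7] showed that finding two distinct subgradients is NP-hard. They also related the cost of many directional derivatives to matrix multiplication, treating the real parameters of the program as inputs, as we do. We know of no earlier superlinear lower bound for a randomized algorithm that sees the code and must return one subgradient.

**Lower bounds for algebraic tests:** Bürgisser, Karpinski, and Lickteig [8] proved randomized lower bounds for membership in algebraic sets, including graphs of elementary symmetric functions. They also noted that all $N$ elementary symmetric functions can be verified together in randomized time $O(N)$. Our passage from a tree to a function vanishing on a variety is in their spirit. Grigoriev and Karpinski [9] obtained randomized lower bounds through border complexity. Our problem needs a further argument, because some cheap functions do vanish on our variety, and the function to be tested is a limit of cheap functions on the relevant inputs. Chen [10] recently proved that deterministic verification of real matrix products is as hard as matrix multiplication; randomization removes that difficulty.

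## 2. Problem Setup

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$, and logarithms are in base two. For a locally Lipschitz $f$, the Clarke subdifferential $\partial^c f(w)$ is the convex hull of the limits of $\nabla f(w_t)$ over sequences $w_t\to w$ of points of differentiability.

### 2.2. Programs with Branches

We use the programs of [3]. A program $P$ with input $w\in\mathbb R^n$ applies a sequence of primitives $F_i:\mathbb R^{d_i}\to\mathbb R$ to its inputs and earlier results. Each primitive is a continuous function given by a finite binary tree. An internal node compares a *test* $\phi(x)$ with a threshold. A leaf $p\in\Gamma_i$ returns a *piece* $f_{i,p}(x)$. The set of arguments that reach $p$ is denoted by $\mathcal X_{i,p}$.

In our lower bounds, all tests and pieces are straight-line code with real constants. Every arithmetic operation and comparison has unit cost, and $\mathrm{cost}(P(w))$ is the cost of running $P$ at $w$.

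### 2.3. Algorithms for Subdifferentiation

A *family* is a set of programs whose codes differ only in the values of certain constants. Our families have $n=1$ and consist of a single primitive $F$. An algorithm may depend arbitrarily on the family. It receives the constants of a member and must find a subgradient at $w=0$.

A deterministic algorithm is an algebraic computation tree. Each step applies $+,-,\times,\div$, or a three-way comparison to two operands, which are inputs, real constants, or earlier results. A leaf returns an earlier result. A randomized algorithm is a tree drawn from any distribution independent of the input, with the usual measurability requirement. In particular, Gaussian samples are free.

An algorithm *succeeds* if it halts without dividing by zero and returns a number at distance less than $1$ from $\partial^cF(0)$. In our families, this set is $\{1\}$ or $\{-1\}$.

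A family *requires more than $T$ steps* if every randomized algorithm, on some member, succeeds within $T$ steps with probability less than $3/5$. An algorithm that succeeds with probability $2/3$ on every member then has expected cost at least $T/15$ on some member.

## 3. Limits of Efficient Automatic Subdifferentiation

### 3.1. Assumptions on Primitive Functions

The algorithm of [3] requires the following.

**Assumption 1.** *For every primitive, (a) each $\mathcal X_{i,p}$ is nonempty, (b) each test is linear, and (c) each piece is analytic on $\mathbb R^{d_i}$.*

Under Assumption 1, it returns a Clarke subgradient almost surely. If $\mathrm{cost}(P(w))\ge n$ for all $w$, its cost is at most $\kappa\cdot\mathrm{cost}(P(w))$, where

$$
\kappa=1+\max_i\frac{\max_{p}\big(2\,\mathrm{cost}(\nabla f_{i,p})+\mathrm{cost}(f_{i,p})+4d_i+4\,\mathrm{len}(p)+2t_{i,p}\big)}{\min_{p}\big(\mathrm{cost}(f_{i,p})+\mathrm{len}(p)+t_{i,p}\big)} .
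$$

Here, $\mathrm{len}(p)$ is the depth of the leaf $p$, and $t_{i,p}$ is the total cost of the tests above it.

### 3.2. Intuition Behind the Lower Bounds

For $a\in\mathbb R^N$, let $s_l(a)=\sum_k a_k^l$ and $s(a)=(s_1(a),\dots,s_r(a))$. For $b\in\mathbb R^r$, put $c_l=s_l(a)-b_l$, and define

$$
V=\{(a,b):c_1=\dots=c_r=0\},\qquad V'=\{(a,b):c_1=\dots=c_{r-1}=0\}.
$$

With $A(x)=\prod_k(1-a_kx)$, consider

$$
\pi_{a,b}(x)=-xA'(x)-A(x)\sum_{l=1}^r b_lx^l .
$$

For $r\le N$, this polynomial can be evaluated in $O(N)$ operations without division. Since $-xA'/A=\sum_{l\ge1}s_l(a)x^l$, every $(a,b)\in V'$ satisfies

$$
\pi_{a,b}(x)=x^rg_{a,b}(x),\qquad \deg g_{a,b}\le N,\qquad g_{a,b}(0)=c_r. \tag{1}
$$

A program that branches on $\pi_{a,b}$ therefore detects the sign of $c_r\neq0$ at every sufficiently small $x\ne0$. An algorithm that differentiates the program must find this sign without knowing how small $x$ has to be. Random sampling does not supply the scale, because $c_r$ can be chosen after the distribution of the samples. We show that the algorithm must instead compute a function that vanishes on $V$ but not on $V'$, and that every such function is expensive.

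### 3.3. Lower Bounds for Polynomial Branches

In the following theorems, $c_0>0$ is an absolute constant and $N$ is sufficiently large.

**Theorem 1.** *There is a family of univariate programs of cost $O(N)$ with the following properties.*

1. *Each member is one locally Lipschitz primitive with two polynomial tests. Its pieces are $x$, $-x$, and a rational function that has no pole in the closure of its region.*
2. *Each member equals $x$ or $-x$ in a neighborhood of $0$.*
3. *The family requires more than $c_0N\log N$ steps, while $O(N\log N)$ deterministic steps suffice.*

The rational piece does not satisfy Assumption 1(c). The next theorem drops only Assumption 1(b).

**Theorem 2.** *For every $D\ge2$, there is a family of division-free univariate programs with the following properties.*

1. *Each member is one Lipschitz primitive of depth $D$ with polynomial tests and pieces, and it satisfies Assumption 1(a) and (c).*
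2. *Each member has $\mathrm{cost}(P(w))=\Theta(DN)$ for all $w$, and $\kappa$ is bounded by an absolute constant.*
3. *The family requires more than $c_0N\min\{2^D,\log N\}$ steps.*

*In particular, $D=\lceil\log\log N\rceil$ forces an overhead of $\Omega(\log N/\log\log N)$.*

In the model of [2], tests may share intermediate results. The same programs then cost $O(N+D)$, and this choice of $D$ gives an overhead of $\Omega(\log N)$. Hence, the constraint qualification of [2] cannot simply be removed by designing a better algorithm in our model.

### 3.4. A Matching Computational Cost

**Theorem 3.** *Suppose that all primitives are continuous and all pieces are polynomials given by division-free code of cost at least one. The tests may be arbitrary. Let $C_i$ be the worst-case cost of running $F_i$. Then, for every $w$, a Clarke subgradient can be computed almost surely at cost*

$$
O\Big(n+\sum_i\Big(d_i+C_i+\sum_{p\in\Gamma_i}\big(\mathrm{cost}(f_{i,p})+\log|\Gamma_i|\big)\Big)\Big).
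$$

For $4\le2^D\le\log N$, the optimal overhead on the family of Theorem 2 is therefore $\Theta(2^D/D)$. Theorem 3 also shows that a fixed finite library of such primitives admits constant overhead. The primitives in Theorem 2 necessarily grow.

## 4. Proofs of Theorems 1 and 2

We derive both theorems from the following result, which is proved in Section 5.

**Theorem 4.** *Let $1\le r\le N/4$, and let $q\in\mathbb R(a,b)$ be defined at some point of $V$. Suppose that $q$ vanishes identically on $V$ but not on $V'$. Then, every straight-line program for $q$ uses more than*

$$
T_0=\frac{N(\log r-229)}{108}
$$

*multiplications and divisions.*

In this section, $r=2\lfloor N/8\rfloor$. Thus, $r$ is even and $T_0=\Omega(N\log N)$. We write $\mathbf e_r$ for the last unit vector of $\mathbb R^r$.

### 4.1. A Key Lemma

**Lemma 1.** *Fix a deterministic tree with input $(a,b,\hat a,\hat b)$, and let $T\le T_0$. For almost every $(a,\hat a)$, the point $o=(a,s(a),\hat a,s(\hat a))$ has a neighborhood in $V'\times V'$ on which the first $T$ steps follow a single path. If this path returns a value, then that value has constant sign in $\{-,0,+\}$ on the neighborhood.*

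**Proof of Lemma 1.** The first $T$ levels of the tree contain finitely many constants. Almost every $(a,\hat a)$ has coordinates that are algebraically independent over the field they generate. Follow the path of $o$ until it halts, attempts a division by zero, or completes $T$ steps. Let $q$ be an operand, a result, or a difference of compared values on this path. It is a rational function defined on a neighborhood of $o$.

If $q(o)\ne0$, then $q$ has constant sign near $o$. If $q(o)=0$, algebraic independence implies that $q$ vanishes on $V\times V$. Fix the second block of variables at any nearby point of $V$. Theorem 4, applied to the first block, shows that $q$ vanishes on $V'\times V$. Next, fix the first block at any nearby point of $V'$. Theorem 4 now shows that $q$ vanishes on $V'\times V'$.

Thus, every such $q$ has constant sign near $o$ in $V'\times V'$, which proves both claims. □

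### 4.2. Proof of Theorem 1

For $(a,b)\in V'\setminus V$, define

$$
F(x)=\begin{cases}
x&\text{if }x^{r+2}-\pi_{a,b}(x)\le0,\\
-x&\text{else, if }x^{r+2}+\pi_{a,b}(x)\le0,\\
\pi_{a,b}(x)/x^{r+1}&\text{otherwise.}
\end{cases}
$$

We have $F(0)=0$. For $x\neq0$, Equation (1) gives

$$
F(x)=x\cdot\max\{-1,\min\{1,g_{a,b}(x)/x^2\}\}.
$$

Hence, $F$ is locally Lipschitz away from $0$, and $F(x)=\operatorname{sign}(c_r)\,x$ near $0$. The region of the third piece is bounded away from $0$. This proves the first two properties. Repeated squaring computes $c_r$ in $O(N\log N)$ steps.

For the lower bound, choose $a\in[0,1]^N$ and $\sigma\in\{-1,1\}$ uniformly, and set $b=s(a)-\sigma\varepsilon\mathbf e_r$. A successful output has sign $\sigma$. By Lemma 1, for each tree and almost every $a$, at most one value of $\sigma$ leads to success within $T_0$ steps once $\varepsilon$ is small enough.

Average over $a$ and the tree. By Fatou's lemma, the upper limit of the success probability as $\varepsilon\downarrow0$ is at most $1/2$. Some member therefore has success probability less than $3/5$. □

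### 4.3. Proof of Theorem 2

The tests will perform a binary search for the ratio of two small residuals. Only the leaf indexed by this ratio will contain a nonzero piece.

**The tests.** Let $K=2^D$. Take $a,\hat a\in[0,1]^N$, $j\in\{2,\dots,K-1\}$, and $0<\varepsilon\le1/K$. Set

$$
b=s(a)-\varepsilon\mathbf e_r,\qquad \hat b=s(\hat a)-j\varepsilon\mathbf e_r .
$$

The coefficients of $g_{a,b}$ and $g_{\hat a,\hat b}$ are bounded in terms of $N$. We can therefore fix $M=M(N)$ so that

$$
U(x)=g_{a,b}(x)+M(x+x^{2N+1}),\qquad \hat U(x)=g_{\hat a,\hat b}(x)-M(x+x^{2N+1})
$$

are strictly increasing and strictly decreasing, respectively. For $t\in[K-1]$, let $H_t=\hat U-(t+\frac12)U$ and

$$
\phi_t(x)=x^rH_t(x)=\pi_{\hat a,\hat b}(x)-(t+\tfrac12)\pi_{a,b}(x)-(t+\tfrac32)Mx^{r+1}(1+x^{2N}).
$$

The last expression is the code of the test. It has cost $\Theta(N)$.

Each $H_t$ is strictly decreasing and has one zero $x_t$. At $x_t$, the values of $U$ and $\hat U$ have the same sign. This sign is positive, since $U(x)\le0$ forces $x<0$ and $\hat U(x)\le0$ forces $x>0$. It follows that $x_1>\dots>x_{K-1}$. Since $H_t(0)=(j-t-\frac12)\varepsilon$, we also have $x_j<0<x_{j-1}$.

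Arrange the tests in a complete binary search tree with leaves $1,\dots,K$. At the test $\phi_t$, proceed toward the leaves greater than $t$ if $\phi_t(x)>0$. A nonzero $x$ reaches leaf $t$ exactly when $x_t\le x<x_{t-1}$, where $x_0=\infty$ and $x_K=-\infty$. The point $0$ reaches leaf $1$. In particular, every leaf is reachable.

**The pieces.** Leaf $t$ has the code

$$
f_t(x)=\sum_{k=1}^N\big(\beta_{t,k,1}x+\beta_{t,k,2}x^2+\beta_{t,k,3}x^3\big).
$$

Choose $k\in[N]$ and $\sigma\in\{-1,1\}$. Set all the constants $\beta$ to zero except for the triple $\beta_{j,k,\cdot}$, which is chosen so that

$$
f_j(x)=\sigma x(1-x/x_j)(1-x/x_{j-1}).
$$

Then, $F=f_j$ on $[x_j,x_{j-1}]$ and $F=0$ elsewhere. Thus, $F$ is Lipschitz and $\partial^cF(0)=\{\sigma\}$. Every run costs $\Theta(DN)$, and the derivative of every piece costs $O(N)$. Hence, $\kappa=O(1)$.

**The lower bound.** Let $T\le\min\{T_0,KN/24\}$, and choose $a,\hat a,j,k,\sigma$ independently and uniformly. Given a deterministic tree, replace each input $\beta$ by zero and apply Lemma 1. For almost every $(a,\hat a)$, we obtain one path that is followed for all $j$ and all small $\varepsilon$. In the original tree, this path reads entries from at most $2T$ triples.

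If it reads no entry of $\beta_{j,k,\cdot}$, then the first $T$ steps on the actual input are identical to those with $\beta=0$. They do not depend on $\sigma$, so at most one value of $\sigma$ leads to success. As before, the upper limit of the success probability is at most

$$
\frac12+\frac12\cdot\frac{2T}{(K-2)N}\le\frac7{12}<\frac35 .
$$

□

## 5. Proof of Theorem 4

We expand $q$ in the residuals $c_l$ and examine its lowest-order terms under all positive weights. If $q$ is cheap, its logarithmic derivatives nearly satisfy an algebraic equation of low degree. This severely restricts each initial form. A fixed-point theorem then supplies weights for which the restrictions cannot all hold.

### 5.1. Additional Notations

Let $\Bbbk\supseteq\mathbb C$ be an algebraically closed field. The Hahn field $\mathbb K=\Bbbk((\tau^{\mathbb R}))$ consists of the series $\sum_\gamma x_\gamma\tau^\gamma$ with well-ordered support. It is algebraically closed [11].

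For $x\neq0$, put $|x|=2^{-\gamma}$, where $\gamma$ is the least exponent of $x$, and put $|0|=0$. This absolute value is non-Archimedean and equals $1$ on $\Bbbk\setminus\{0\}$. The *residue* of $x$ with $|x|\le1$ is its coefficient $x_0$. The absolute value of a polynomial is the largest absolute value of its coefficients.

Let $d\ge2$. We call $\Lambda\in\mathbb K[z]$ *$d$-approximable* if some nonzero $\Phi\in\mathbb K[z,y]$, of degree less than $d$ in each variable, satisfies

$$
\Phi(z,\Lambda(z)+y)=\sum_t\Phi_t(z)y^t,\qquad |\Phi_0|\le\max_{t\ge1}|\Phi_t|. \tag{2}
$$

We will use the following fact, which is seen by factoring. Over an algebraically closed non-Archimedean field, a nonzero polynomial whose constant coefficient is not strictly the largest has a root of absolute value at most $1$.

### 5.2. Technical Claims

**Lemma 2** ([1,12,13])**.** *Count multiplications and divisions in straight-line programs over $\mathbb C$.*

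1. *If a rational function costs $T$, then it and all its first partial derivatives together cost at most $3T$.*
2. *If a rational map costs $T$, then the Zariski closure of its graph has degree at most $2^T$.*
3. *On an irreducible affine variety $X$ of dimension $m$, the polynomial functions of degree at most $t$ span a space of dimension at most $\deg X\cdot\binom{t+m}{m}$.*

**Lemma 3** (KKMS theorem [14])**.** *Let $\mathcal A_S$, for $\emptyset\ne S\subseteq[J]$, be closed subsets of the standard simplex in $\mathbb R^J$. Suppose that each point $x$ of the simplex lies in some $\mathcal A_S$ with $S\subseteq\{j:x_j>0\}$. Then, there are numbers $w_S\ge0$ such that $\sum_{S\ni j}w_S=1$ for all $j$, and the sets $\mathcal A_S$ with $w_S>0$ have a common point.*

### 5.3. Technical Lemmas

The first lemma uses the classical linearity of the fibers of a gradient map; see [15].

**Lemma 4.** *Let $R$ be a nonconstant complex polynomial that is homogeneous for pairwise distinct positive weights $\omega_j$. If its Hessian has generic rank $\rho$, then some set of at most $\rho+1$ variables meets every monomial of $R$.*

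**Proof of Lemma 4.** Near a point of maximal rank, $\nabla R$ is a submersion with connected fibers onto a manifold $Y$ of dimension $\rho$. The function $\langle u,\nabla R(u)\rangle-R(u)$ has differential $\langle u,d\nabla R\rangle$, so it equals $\Theta\circ\nabla R$ for a function $\Theta$ on $Y$. Every $u$ in the fiber over $y$ therefore satisfies $\langle u,\cdot\rangle=d\Theta_y$ on $T_yY$.

These are $\rho$ independent affine equations, so the fiber is open in an affine subspace of codimension $\rho$. On this subspace, $\nabla R$ is constant and $R$ is affine. Hence, $R$ is constant on an affine subspace $u^0+W$ of codimension at most $\rho+1$.

Apply the scaling $u_j\mapsto t^{\omega_j}u_j$ and let $t\downarrow0$. The point $u^0$ and the constant value of $R$ tend to zero. Take an echelon basis of $W$, with the coordinates ordered by increasing weight. The scaled space converges to the span of the pivot coordinates. Thus, $R$ vanishes on a coordinate subspace of codimension at most $\rho+1$, which is the claim. □

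**Lemma 5.** *If $\Lambda$ is $d$-approximable, then there is a subfield $\mathbb E\subseteq\mathbb K$, of transcendence degree at most $d^2$ over $\mathbb C$, such that each coefficient of $\Lambda$ is within distance $1$ of an element of $\mathbb E$.*

**Proof of Lemma 5.** Let $\mathbb E$ be the algebraic closure in $\mathbb K$ of the field generated over $\mathbb C$ by the coefficients of $\Phi$. All but finitely many $\zeta\in\mathbb C$ satisfy $|\Phi_t(\zeta)|=|\Phi_t|$ for every $t$. For these $\zeta$, Equation (2) gives a root of the nonzero polynomial $\Phi(\zeta,\cdot)$ within distance $1$ of $\Lambda(\zeta)$. This root belongs to $\mathbb E$. By interpolation, each coefficient of $\Lambda$ is a complex linear combination of such values $\Lambda(\zeta)$. □

The coefficients of an algebraic function satisfy a linear recurrence [16]. The next lemma constructs a recurrence that remains informative under approximation.

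**Lemma 6.** *Let $\Lambda=\sum_l\lambda_lz^l$ be $d$-approximable. Put $h=8d^5$ and $\sigma_l=\max_{l'\ge l}|\lambda_{l'}|$. For every $l\ge0$ with $\sigma_l>1$, we have $\sigma_{l+h}<\sigma_l$.*

**Proof of Lemma 6.** Let $\Bbbk'$ be the field of Puiseux series in $1/z$ over $\Bbbk$. The field $\mathbb H=\Bbbk'((\tau^{\mathbb R}))$ is algebraically closed. It contains $\mathbb K(z)$, and its absolute value extends the one on $\mathbb K[z]$.

For $0\ne x\in\mathbb H$, let $e(x)\in\mathbb Q$ be the largest exponent of $z$ in the leading $\tau$-coefficient of $x$. Write $x\prec y$ if $(|x|,e(x))$ is lexicographically smaller than $(|y|,e(y))$, with $0$ smallest. Define $\preceq$ similarly. This is the order of a valuation. The derivation $\theta=z\,d/dz$ acts termwise, has constant field $\mathbb K$, and satisfies

$$
\theta x-e(x)x\prec x\qquad(x\ne0). \tag{3}
$$

By Equation (2), $\Phi$ has a root $\psi\in\mathbb H$ with $|\psi-\Lambda|\le1$. Replace $\Phi$ by its irreducible factor that vanishes at $\psi$, and let $\Psi$ be the set of its roots. There are fewer than $d$ of them.

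*Step 1: an annihilating operator.* Put $L_0=1$. As long as $L_{j-1}$ does not annihilate $\Psi$, choose $\psi_j\in\Psi$ so that $y_j=L_{j-1}\psi_j$ is $\preceq$-maximal, and put

$$
L_j=(\theta-\theta y_j/y_j)L_{j-1},\qquad e_j=e(y_j).
$$

The operator $L_j$ annihilates $\psi_1,\dots,\psi_j$. The process therefore ends with an operator $L=\theta^m+\sum_{t<m}C_t\theta^t$ of order $m<d$ that annihilates $\Psi$. Let $\chi(X)=\prod_{j\le m}(X-e_j)$. By Equation (3),

$$
\text{every coefficient of }L-\chi(\theta)\text{ is }\prec1. \tag{4}
$$

*Step 2: counting poles.* Let $\Sigma\subset\mathbb P^1(\mathbb K)$ consist of $\infty$ and the zeros of $\operatorname{Res}_y(\Phi,\partial_y\Phi)$. It has at most $2d^2$ points. Outside $\Sigma$, the roots of $\Phi$ expand as power series. At a point of $\Sigma$, they expand as Puiseux series of order at least $-d$, and $\theta$ lowers orders by at most one.

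Consider determinants of size less than $d$ with entries $\theta^t\varphi$, where $t<d$ and $\varphi\in\Psi$. They have order at least $-2d^2$ over $\Sigma$ and no other poles. Put $B=4d^4$. If a homogeneous polynomial of degree $g$ in these determinants belongs to $\mathbb K(z)$, then it is a rational function of degree at most $gB$. Note also that $|e(C)|\le\deg C$ for every nonzero $C\in\mathbb K(z)$.

*Step 3: bounding the roots of $\chi$.* For $j\le m$ and $(\varphi_1,\dots,\varphi_j)\in\Psi^j$, row operations give

$$
\det(\theta^{t-1}\varphi_s)_{t,s\le j}=\det(L_{t-1}\varphi_s)_{t,s\le j}\preceq y_1\cdots y_j .
$$

For $(\psi_1,\dots,\psi_j)$, the second matrix is triangular and its determinant is $y_1\cdots y_j$.

The Galois group of $\mathbb K(z,\Psi)/\mathbb K(z)$ commutes with $\theta$ and permutes this family of determinants. Suppose that exactly $g$ members are $\preceq$-maximal. The $g$-th elementary symmetric function of the family lies in $\mathbb K(z)$ and has a unique dominant summand. Its exponent is therefore $g(e_1+\dots+e_j)$. Step 2 gives $|e_1+\dots+e_j|\le B$. Hence, $e_j\in[-2B,2B]$ for every $j$.

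*Step 4: bounding the coefficients of $L$.* The elements $\psi_1,\dots,\psi_m$ have a nonzero Wronskian $W$. They thus form a $\mathbb K$-basis of the span of $\Psi$. Cramer's rule gives $C_t=W_t/W$, where $W_t$ is, up to sign, a determinant as in Step 2.

Each Galois automorphism multiplies $W$ and $W_t$ by the determinant of its action on this span. If $g$ is the order of the group, then $C_t$, $W^g$, and $W_t^g$ all belong to $\mathbb K(z)$. Step 2 gives $\deg C_t^g\le2gB$, so $\deg C_t\le2B$.

Let $\Delta\in\mathbb K[z]$ be the product of the denominators of the $C_t$, and let $\Delta_0$ be its $\preceq$-largest term. Then, $\Delta/\Delta_0-1\prec1$. Since $2Bm<h$, Equation (4) yields

$$
\tilde L:=\frac{\Delta}{\Delta_0}L=\chi(\theta)+\sum_{-h<\beta<h}z^\beta P_\beta(\theta),\qquad P_\beta\in\mathbb K[X].
$$

Every coefficient of each operator $z^\beta P_\beta(\theta)$ is $\prec1$, because terms with distinct powers of $z$ cannot cancel. Moreover,

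$$
|\tilde L\Lambda|=|\tilde L(\Lambda-\psi)|\le1. \tag{5}
$$

*Step 5: comparing coefficients.* Suppose that $\sigma_{l+h}=\sigma_l>1$. Let $l^*$ be the largest index with $|\lambda_{l^*}|=\sigma_l$. Then, $l^*\ge l+h>2B$, so $\chi(l^*)$ is a nonzero rational number. Furthermore, $\lambda_{l'}z^{l'}\preceq\lambda_{l^*}z^{l^*}$ for every $l'\ge l$. The term of degree $l^*$ in $\tilde L\Lambda$ is

$$
\chi(l^*)\lambda_{l^*}z^{l^*}+\sum_{-h<\beta<h}z^\beta P_\beta(l^*-\beta)\,\lambda_{l^*-\beta}z^{l^*-\beta}.
$$

The first summand strictly dominates all the others. The sum therefore has absolute value $\sigma_l>1$, contradicting Equation (5). □

### 5.4. Key Lemmas

Let $q$ be as in Theorem 4, computed with $T$ multiplications and divisions. Put

$$
d=\lceil2^{24+12T/N}\rceil,\qquad h=8d^5,\qquad J=\lfloor r/h\rfloor .
$$

Our goal is the inequality $J\le d^2(d^2+2)$, so we may assume that $J\ge1$.

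Expand $Q(a,c)=q(a,s(a)-c)$ in $\mathbb C(a)[[c]]$. By hypothesis, $Q$ has no constant term and contains a pure power of $c_r$. We pass to generic triangular coordinates, as in the theory of generic initial ideals [17]. With new indeterminates $G_{lj}$ and $u_j$, substitute

$$
c_l=\sum_{j\in[J]:\,jh\le l}G_{lj}u_j\qquad(l\in[r]).
$$

This turns $Q$ into a series $R\in\Bbbk_0[[u]]$, where $\Bbbk_0=\mathbb C(a,G)$. The series $R$ has no constant term. It contains a pure power of every $u_j$, as one sees by setting $G_{rj}=1$ and all other entries of $G$ to zero.

For $\omega\in\mathbb R_{>0}^J$, let $R_\omega$ be the sum of the terms of $R$ of least $\omega$-weight. Call $j$ *active* if $u_j$ occurs in $R_\omega$.

Let $\Bbbk$ be an algebraic closure of $\Bbbk_0(u)$. The further substitution $u_j\mapsto\tau^{\omega_j}u_j$ gives a homomorphism $\mathbb C(a)[[c]]\to\mathbb K$ under which $Q$ is nonzero. Through this homomorphism, define

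$$
\mu_l=\frac{\partial Q/\partial c_l}{Q},\qquad \eta_k=\frac{a_k\,\partial q/\partial a_k}{q},\qquad \Lambda(z)=\sum_{l=1}^r l\mu_lz^l .
$$

Differentiation in $a_k$ or $G_{lj}$ acts on the coefficients of the powers of $\tau$, so it does not increase absolute values. Since $q(a,b)=Q(a,s(a)-b)$, the chain rule gives

$$
|\eta_k-\Lambda(a_k)|=\Big|\frac{a_k\,\partial Q/\partial a_k}{Q}\Big|\le1\qquad(k\in[N]). \tag{6}
$$

**Lemma 7.** *For every $\omega$, the polynomial $\Lambda$ is $d$-approximable.*

**Proof of Lemma 7.** Let $\mathbb L=\mathbb C(\mu_1,\dots,\mu_r)\subseteq\mathbb K$. Its residue field $\ell\subseteq\Bbbk$ has transcendence degree at most $r$ over $\mathbb C$. Hence, there is a set $I\subseteq[N]$ of size at least $N-r\ge3N/4$ such that the $a_k$, $k\in I$, are algebraically independent over $\ell$. Consider the $d^{2|I|}$ monomials

$$
\prod_{k\in I}a_k^{\alpha_k}\eta_k^{\beta_k},\qquad 0\le\alpha_k,\beta_k<d. \tag{7}
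$$

As rational functions of $(a,b)$, all the $\eta_k$ together cost at most $3T+2N$. By Lemma 2, the monomials (7) span a complex vector space of dimension at most

$$
2^{3T+2N}\binom{2Nd+N+r}{N+r}\le2^{3T+2N}(9d)^{5N/4}<d^{3N/2}.
$$

The last inequality follows from $9^5<2^{16}$ and the choice of $d$. The monomials are therefore linearly dependent over $\mathbb C$, and so are their images in $\mathbb K$.

Suppose that $\Lambda$ is not $d$-approximable. Then, every nonzero $\Phi\in\mathbb L[z,y]$ of degree less than $d$ in each variable satisfies $|\Phi_0|>|\Phi_t|$ for all $t\ge1$. In particular, the linear map $\Phi\mapsto\Phi_0$ is injective.

Choose a basis $\Phi^1,\dots,\Phi^{d^2}$ such that $|\Phi_0^i|=1$ and the residues $\bar\Phi_0^i\in\ell[z]$ are linearly independent. Such a basis is obtained by turning a maximal square submatrix of largest determinant into the identity. By Equation (6), the element $\Phi^i(a_k,\eta_k)$ has residue $\bar\Phi_0^i(a_k)$.

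By the choice of $I$, the $d^{2|I|}$ products $\prod_{k\in I}\Phi^{i_k}(a_k,\eta_k)$ have residues that are linearly independent over $\ell$. The products are thus linearly independent over $\mathbb L$. They lie in the $\mathbb L$-span of the dependent monomials (7), which is a contradiction. □

**Lemma 8.** *For every $\omega\in\mathbb R^J_{>0}$, the following hold.*

1. *If $R_\omega$ is a single term, then it involves at most $d^2$ variables.*
2. *Some set of at most $d^2+2$ variables meets every monomial of $R_\omega$.*

**Proof of Lemma 8.** For an active $j$, the chain rule gives

$$
\xi_j:=\sum_{l\ge jh}G_{lj}\mu_l=\tau^{-\omega_j}\frac{\partial_jR_\omega}{R_\omega}+\text{higher powers of }\tau . \tag{8}
$$

By Lemmas 5 and 7, each $\xi_j$ is within distance $1$ of an element $\xi'_j$ of the compositum $\mathbb E\Bbbk_0$. Since $|\xi_j|>1$, the two elements have the same leading term.

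Any $d^2+1$ of the $\xi_j'$ satisfy a nonzero polynomial relation over $\Bbbk_0$. The part of this relation of largest $\omega$-weight vanishes at their leading coefficients. Hence, the functions $\partial_jR_\omega/R_\omega$ generate a field of transcendence degree at most $d^2$ over $\Bbbk_0$.

If $R_\omega$ is a single term, these functions are nonzero multiples of $1/u_j$, which proves the first claim. In general, the partial derivatives $\partial_jR_\omega$ have transcendence degree at most $d^2+1$. The Hessian of $R_\omega$ therefore has rank at most $d^2+1$.

We next show that active variables have distinct weights. For $l\ge jh$, differentiation in $G_{lj}$ gives

$$
|\tau^{\omega_j}u_j\mu_l|=\Big|\frac{\partial Q/\partial G_{lj}}{Q}\Big|\le1 .
$$

Together with Equation (8), this shows that every active $j$ satisfies

$$
\sigma_{jh}=\max_{l\ge jh}|\mu_l|=2^{\omega_j}>1.
$$

If $j<j'$ are active, Lemma 6 gives $\sigma_{j'h}\le\sigma_{jh+h}<\sigma_{jh}$. Hence, $\omega_{j'}<\omega_j$.

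Finally, specialize $a$ and $G$ to complex numbers that preserve the support of $R_\omega$. This does not increase the rank of the Hessian. Lemma 4, applied in the active variables, proves the second claim. □

### 5.5. Proof of Theorem 4

The Newton polyhedron $\operatorname{conv}(\operatorname{supp}R)+\mathbb R_{\ge0}^J$ has finitely many vertices. Each vertex is the exponent of a single-term initial form $R_\omega$. By Lemma 8, its support has size at most $d^2$. The support is nonempty because $R(0)=0$.

Choose $M$ so that $R$ contains a pure power of each variable with exponent at most $M$. For $x$ in the standard simplex of $\mathbb R^J$, define

$$
\omega_j(x)=\Big(x_j+\frac1{2JM}\Big)^{-1}.
$$

Let $\mathcal A_S$ be the set of $x$ for which some vertex with support $S$ has least $\omega(x)$-weight. These sets are closed.

Some coordinate of $x$ is at least $1/J$, so the least weight is at most $JM$. A monomial containing a variable with $x_j=0$ has weight at least $2JM$. Thus, every minimizing vertex is supported in $\{j:x_j>0\}$, and Lemma 3 applies.

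Take the numbers $w_S$ and the common point $x$ given by Lemma 3. Each $S$ with $w_S>0$ is the support of a monomial of $R_{\omega(x)}$. By Lemma 8, one set $Z$ of size at most $d^2+2$ meets all these supports. Therefore,

$$
J=\sum_Sw_S|S|\le d^2\sum_Sw_S\le d^2\sum_{j\in Z}\sum_{S\ni j}w_S\le d^2(d^2+2).
$$

It follows that $r<h(J+1)\le8d^5(d^2+1)^2\le9d^9$. Since $\log d\le25+12T/N$, we obtain $\log r<229+108T/N$, that is, $T>T_0$. □

## 6. Proof of Theorem 3

As in [2,3], we sample a Gaussian direction $\delta$, propagate values and directional derivatives, and run a backward pass through the chosen pieces. Only the rule for choosing a piece changes.

Consider a primitive $F$ with argument $x$ and incoming direction $dx$. For every piece, compute $\alpha_p=f_p(x)$ and $\beta_p=\langle\nabla f_p(x),dx\rangle$. By sorting, find the minimum $\Delta$ of $1$ and all nonzero numbers $|\alpha_p-\alpha_{p'}|$ and $|\beta_p-\beta_{p'}|$.

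Let $f_p^+$ be the code of $f_p$ with constants replaced by their absolute values and subtractions replaced by additions. Put $M=1+\max_pf_p^+(|x|+|dx|)$, with coordinatewise absolute values. Then, $M$ bounds the sum of the absolute values of the coefficients of each polynomial $t\mapsto f_p(x+t\,dx)$. For $0<t\le t^*:=\Delta/(3M)$, it follows that

$$
|f_p(x+t\,dx)-\alpha_p|\le\frac\Delta3,\qquad
\Big|\frac{f_p(x+t\,dx)-\alpha_p}{t}-\beta_p\Big|\le Mt\le\frac\Delta3 .
$$

Let $p(t)$ be the piece that $F$ selects at $x+t\,dx$. The first bound and the continuity of $F$ imply that $\alpha_{p(t)}=F(x)$ on $[0,t^*]$. The second bound and the continuity of the difference quotient of $F$ imply that $\beta_{p(t)}$ is constant on $(0,t^*]$. This constant is $F'(x;dx)$. We run $F$ at $x+t^*dx$ and choose $p(t^*)$. These steps and the backward pass have the stated cost.

It remains to prove correctness. Let $f$ be the function computed by the program, and let $f_\gamma$ be the polynomial obtained from a choice $\gamma$ of pieces. Continuous selections of polynomials are locally Lipschitz, so directional derivatives obey the chain rule [18]. Hence, our choice $\gamma$ satisfies $\langle\nabla f_\gamma(w),\delta\rangle=f'(w;\delta)$, and the backward pass returns $\nabla f_\gamma(w)$.

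For almost every $\delta$, distinct polynomials $f_{\gamma'}$ take distinct values at $w+t\delta$ for all small $t>0$. By continuity, $f$ agrees with one polynomial $f_{\gamma^*}$ on a neighborhood of this open segment. Thus, $\nabla f_{\gamma^*}(w)\in\partial^cf(w)$, and its inner product with $\delta$ is also $f'(w;\delta)$. Almost surely, distinct vectors among the finitely many $\nabla f_{\gamma'}(w)$ have distinct inner products with $\delta$. Therefore, $\nabla f_\gamma(w)=\nabla f_{\gamma^*}(w)$. □

## 7. Conclusions

For randomized algorithms that use real arithmetic and comparisons, the cost guarantee of [3] does not extend from linear to polynomial tests. The overhead can be logarithmic with two tests and a rational piece, and nearly logarithmic with polynomial pieces.

The lower bounds charge for all work on the constants of the program and use constants of unrestricted precision. They do not cover algorithms with further operations, such as rounding or transcendental functions. It remains open whether polynomial tests can force a superlogarithmic overhead, and in particular whether the dependence on $2^D$ in Theorem 2 persists beyond $2^D=\log N$.

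## References

1. Baur, W.; Strassen, V. The complexity of partial derivatives. *Theor. Comput. Sci.* **1983**, *22*, 317–330.
2. Kakade, S.M.; Lee, J.D. Provably correct automatic subdifferentiation for qualified programs. In Proceedings of NeurIPS, 2018; arXiv:1809.08530.
3. Park, S. Efficient automatic subdifferentiation for programs with linear branches. *Mathematics* **2023**, *11*, 4858.
4. Nesterov, Y. Lexicographic differentiation of nonsmooth functions. *Math. Program.* **2005**, *104*, 669–700.
5. Khan, K.A.; Barton, P.I. A vector forward mode of automatic differentiation for generalized derivative evaluation. *Optim. Methods Softw.* **2015**, *30*, 1185–1212.
6. Hückelheim, J.; Larson, J.; Menickelly, M. Branch-extended automatic differentiation. *arXiv* **2026**, arXiv:2611.08637.
7. Bolte, J.; Boustany, R.; Pauwels, E.; Pesquet-Popescu, B. On the complexity of nonsmooth automatic differentiation. *arXiv* **2022**, arXiv:2206.01730.
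8. Bürgisser, P.; Karpinski, M.; Lickteig, T. On randomized semi-algebraic test complexity. *J. Complex.* **1993**, *9*, 231–251.
9. Grigoriev, D.; Karpinski, M. Randomized $\Omega(n^2)$ lower bound for knapsack. In Proceedings of STOC, 1997.
10. Chen, X. Deterministic verification and computation of real matrix products have the same arithmetic exponent. *arXiv* **2026**, arXiv:2611.34814.
11. Mac Lane, S. The universality of formal power series fields. *Bull. Am. Math. Soc.* **1939**, *45*, 888–890.
12. Strassen, V. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* **1973**, *20*, 238–251.
13. Chardin, M. Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bull. Soc. Math. Fr.* **1989**, *117*, 305–318.
14. Shapley, L.S. On balanced games without side payments. In *Mathematical Programming*; Academic Press: New York, NY, USA, 1973; pp. 261–290.
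15. Fischer, G.; Piontkowski, J. *Ruled Varieties*; Vieweg: Braunschweig, Germany, 2001.
16. Comtet, L. Calcul pratique des coefficients de Taylor d'une fonction algébrique. *Enseign. Math.* **1964**, *10*, 267–270.
17. Eisenbud, D. *Commutative Algebra with a View Toward Algebraic Geometry*; Springer: New York, NY, USA, 1995; Section 15.9.
18. Scholtes, S. *Introduction to Piecewise Differentiable Equations*; Springer: New York, NY, USA, 2012.
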